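# Third-order accuracy of spaCRT with fitted regressions, sparse data and strong signals

Claude

*Autonomous unpublished manuscript*

## Abstract

The spaCRT replaces the resampling step of the distilled conditional randomization test by a saddlepoint approximation. The best available bound on its relative error has order $I^{-1/2}+|\hat s|$, where $I$ is the effective sample size and $\hat s$ is the saddlepoint. Under a fifth-moment condition, we multiply this bound by $I^{-1}+\varepsilon$. Here $\varepsilon$ is the distance from the fitted residuals to any random vector with joint density at most $e^{O(n)}$, and the dependence on $\varepsilon$ is sharp. The result allows arbitrary in-sample fits and exponentially small p-values. For generalized linear, sparse and kernel ridge fits with a continuous outcome (or, for the first two, one continuous covariate), the error is $O(I^{-3/2})$ in the central region and $O(I^{-1})$ at large deviations. When treatment and count outcome are both sparse, we find the threshold at which spaCRT loses this accuracy, and we give an explicit correction that restores it.

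## 1 Introduction

Let $(X_i,Y_i,Z_i)$, $i\le n$, be independent copies of a treatment, an outcome and a covariate vector $(\mathbf X,\mathbf Y,\mathbf Z)$, whose law may vary with $n$. The distilled conditional randomization test (dCRT; Liu et al., 2022) tests
$$H_0:\mathbf X\perp\!\!\!\perp\mathbf Y\mid\mathbf Z$$
by redrawing the treatments from a fitted model. Niu, Ray Choudhury and Katsevich (2025), henceforth NRK, proposed evaluating its p-value with the formula of Lugannani and Rice (1980). They called the resulting test spaCRT. This paper determines how accurate that approximation is.

### 1.1 Challenges: fitted weights and sparse counts

For a discrete treatment, the resampled statistic is a weighted sum of discrete variables, and the weights are the residuals of the outcome regression. Accuracy beyond first order requires these weights to stay away from lattices. This is hard to check, because an in-sample fit makes the weights dependent. It can also be false: for sparse counts, every residual is close to an integer.

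### 1.2 Relevant literature

**Guarantees for spaCRT.** The main result of NRK, their Theorem 2, gives relative error $o_{\mathbb P}(1)$. It requires the resampling variance of the summed statistic to have order $n$, and the averaged statistic to tend to zero. The strongest later result we know is that of Niu, Huang, Ray Choudhury and Katsevich, henceforth NHRK. Their Theorem 1 is a finite-sample bound under a Bernstein condition. It permits sparsity and, for bounded weights, has order $I^{-1/2}+|\hat s|$. They give matching lower bounds in special cases, and they identify the spacing of fitted weights as the obstacle to higher-order bounds.

**Higher-order expansions.** For smooth i.i.d. sums, the relative errors $n^{-3/2}$ in the central region and $n^{-1}$ at large deviations are classical (Daniels, 1987; Jensen, 1995). Discrete laws require conditions on the support points or weights (Albers et al., 1976; Booth et al., 1994). Bovier and Mayer (2015) prove sharp large deviations conditionally on i.i.d. weights.

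We follow Robinson (1982) in combining tilting with an Edgeworth expansion. The principle that generic weights avoid lattices, and so yield small characteristic functions, appears in Rudelson and Vershynin (2008), Klartag and Sodin (2012), and Angst and Poly (2017).

**Lattice corrections.** Summing the contributions of resonant frequencies goes back to Esseen (1945); see also Dolgopyat and Hafouta (2022). Daniels (1987) gives saddlepoint corrections for exact lattices, and Johnsen et al. (2023) advocate such corrections in genetics. Our correction interpolates between the lattice and continuous formulas.

### 1.3 Our contributions

1. **A higher-order bound for arbitrary fits.** Theorem 1 gains the factor $I^{-1}+\varepsilon$. It implies Theorem 2 of NRK and extends it to fixed alternatives. Proposition 2 shows that the term $\varepsilon$ is necessary.
2. **Verification for common regressions.** Theorem 2 bounds $\varepsilon$ for black-box, kernel ridge, generalized linear and lasso fits.
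3. **A threshold and a correction for sparse counts.** Theorem 3 gives a corrected p-value with the same accuracy when both variables are sparse. Corollary 2 says exactly when the correction is needed.

The table compares the orders of the relative error bounds. The last row assumes bounded fifth moments and $\varepsilon=O(1/I)$.

| | $\hat s=O(I^{-1/2})$ | $\hat s\to0$ | $\lvert\hat s\rvert\asymp1$ |
|---|---|---|---|
| NRK (needs $I\asymp n$) | $o(1)$ | $o(1)$ | not covered |
| NHRK | $I^{-1/2}$ | $I^{-1/2}+\lvert\hat s\rvert$ | no vanishing bound |
| This paper | $I^{-3/2}$ | $(I^{-1/2}+\lvert\hat s\rvert)/I$ | $I^{-1}$ |

### 1.4 Notation

Fix $B\ge1$ and $s_0>0$, both arbitrarily large. Positive constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on $B$, $s_0$, the exponential family and, in Section 4, the link. The standard normal density and distribution function are $\phi$ and $\Phi$, and $\mathrm i$ is the imaginary unit. We write $V_n=\Omega_{\mathbb P}(1)$ if $1/V_n=O_{\mathbb P}(1)$.

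## 2 Background: dCRT and spaCRT

Let $f(x\mid\theta)=e^{\theta x-A(\theta)}$, $\theta\in\mathbb R$, be densities with respect to a nondegenerate measure $H$. Let $\hat\theta_i$ be the fitted natural parameter of $X_i$, and let $\hat\mu_i$ be the fitted mean of $Y_i$. These may be any finite functions of the data. Put
$$a_i=Y_i-\hat\mu_i,\qquad \theta_i(s)=\hat\theta_i+sa_i,\qquad S=\sum_i a_i\{X_i-A'(\hat\theta_i)\}.$$

Under $\mathbb P_s$, the data are held fixed and $\tilde X_i\sim f(\cdot\mid\theta_i(s))$ independently. Let $\tilde S$ be $S$ with $\tilde X_i$ in place of $X_i$ and with the fits unchanged. Its cumulant generating function under the resampling law $\mathbb P_0$ is
$$K(s)=\sum_i\{A(\theta_i(s))-A(\hat\theta_i)-sa_iA'(\hat\theta_i)\}.$$
Write
$$\sigma^2=K''(s),\qquad\lambda=s\sigma,\qquad r=\operatorname{sgn}(s)\sqrt{2\{sK'(s)-K(s)\}}.$$
The exact tail probability and its Lugannani–Rice approximation are
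$$p(s)=\mathbb P_0[\tilde S\ge K'(s)],\qquad \hat p(s)=1-\Phi(r)+\phi(r)\Big(\frac1\lambda-\frac1r\Big),$$
with $\hat p(0)$ defined by continuity. If $\hat s$ solves $K'(\hat s)=S$, then $p_{\rm dCRT}=p(\hat s)$ and $p_{\rm spaCRT}=\hat p(\hat s)$.

## 3 General theory

Let $v\in(0,1]$ be a nonrandom sparsity level for the treatment, and put $I=nv$. Define
$$W_i=a_i\{\tilde X_i-A'(\theta_i(s))\},\qquad L_j(s)=\sum_i\mathbb E_s|W_i|^j,\qquad \rho=1+\sup_{|s|\le s_0}\frac{L_5(s)}I.$$
Fix bounded sets $F_0,F_1$ of positive $H$-measure at positive distance from each other. For a binary treatment, take $\{0\}$ and $\{1\}$. The following assumptions are properties of the realized data and fits.

**Assumption 1** (Moments). *For $|s|\le s_0$, we have $I/B\le L_2(s)\le BI$ and $L_4(s)\le BI$.*

**Assumption 2** (Nondegenerate resampling). *We have $\|a\|_1\le Bn$. For each $|s|\le s_0$, at least $n/B$ indices satisfy $f(x_0\mid\theta_i(s))f(x_1\mid\theta_i(s))\ge v/B$ for all $(x_0,x_1)\in F_0\times F_1$.*

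**Definition 1.** *A random vector $\xi\in\mathbb R^n$ is $B$-diffuse if its law has a Lebesgue density bounded by $e^{Bn}$.*

A diffuse vector may depend on the data and on external randomness. Its coordinates need not be independent.

**Theorem 1** (Approximation accuracy). *Let $I\ge C$ and let $\xi$ be $B$-diffuse. On an event of probability at least $1-e^{-n}$, the following holds for all fits satisfying Assumptions 1 and 2. For every $|s|\le s_0$, we have $\hat p(s)>0$ and*
$$\left|\frac{p(s)}{\hat p(s)}-1\right|\le C\big(I^{-1/2}+|s|\big)\Big(\frac\rho I+\varepsilon\Big),\qquad \varepsilon=\frac{\|a-\xi\|_1}{n}.\tag{1}$$

**Remark 1** (In-sample fitting). Suppose that $\xi$ is selected, by any rule, from at most $e^{Bn}$ vectors that are each $B$-diffuse. A union bound shows that $\xi$ is $2B$-diffuse. A fitting procedure may therefore spend any fixed number of bits per observation without affecting the order of (1).

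**Remark 2** (Sparse treatments). For a binary treatment, $f(0\mid\theta)f(1\mid\theta)=A''(\theta)$ and
$$|(\log A'')'|\le1,\qquad \mathbb E_s|W_i|^j\le|a_i|^jA''(\theta_i(s))\quad(j\ge2).\tag{2}$$
Suppose that $A''(\hat\theta_i)\asymp v$, $\sum a_i^2\ge cn$ and $\sum(1+|a_i|^5)e^{s_0|a_i|}\le Cn$. Then a positive fraction of the indices have $|a_i|\asymp1$. By (2), both assumptions hold for a suitable $B$, and $\rho=O(1)$.

We next specialize to the hypotheses of NRK.

**Corollary 1.** *Suppose that $n^{-1}\sum a_i^2A''(\hat\theta_i)=\Omega_{\mathbb P}(1)$ and that one of the following holds:*

- *(CSE) $|\mathbf Y|$ is bounded by a fixed constant and $\max_i(|\hat\theta_i|+|\hat\mu_i|)=O_{\mathbb P}(1)$;*
- *(CCS) $H$ has bounded support and $n^{-1}\sum a_i^4=O_{\mathbb P}(1)$.*

*Let $\xi$ be $B$-diffuse and put $\rho_n=1+n^{-1}\sum|a_i|^5$, which is $O_{\mathbb P}(n^{1/4})$. If $\hat s$ exists with probability tending to one and is $O_{\mathbb P}(1)$, then $\mathbb P[p_{\rm spaCRT}>0]\to1$ and*
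$$\frac{p_{\rm dCRT}}{p_{\rm spaCRT}}-1=O_{\mathbb P}\Big\{\big(n^{-1/2}+|\hat s|\big)\Big(\frac{\rho_n}n+\varepsilon\Big)\Big\}.$$
*If $S/n=o_{\mathbb P}(1)$, then the condition on $\hat s$ holds and $\hat s=O_{\mathbb P}(|S|/n)$.*

Taking $\xi$ uniform on $[0,1]^n$ gives $\varepsilon=O_{\mathbb P}(1)$ and recovers Theorem 2 of NRK. Their condition $S/n=o_{\mathbb P}(1)$ excludes fixed alternatives with nonzero expected conditional covariance. A bounded saddlepoint allows them.

**Proposition 1** (Fixed alternatives). *Let $\mathbf X$ be binary, let $\hat\mu$ be computed from $(Y,Z)$, and put $\vartheta_i=\operatorname{logit}\mathbb P[X_i=1\mid Y_i,Z_i]$. Suppose that $nv\to\infty$, that $n^{-1}\sum|a_i|=\Omega_{\mathbb P}(1)$, and that*
$$\max_i|\vartheta_i-\log v|+\max_i|\hat\theta_i-\log v|+n^{-1}\sum_i a_i^2=O_{\mathbb P}(1).$$
*Then $\hat s$ exists with probability tending to one, and $\hat s=O_{\mathbb P}(1)$.*

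For lower bounds, define the worst relative error over a range of cutoffs:
$$\operatorname{Err}(s_1)=\sup_{|s|\le s_1}|p(s)/\hat p(s)-1|.$$

**Proposition 2** (Sharpness). *Let $H$ be supported on the integers, and let Assumption 1 hold with $I\ge C$. Suppose that all $a_i\in\ell\mathbb Z$ for some $\ell\in(0,1]$. Then $\operatorname{Err}(s_1)\ge cs_1\ell$ whenever $CI^{-1/2}\le s_1\le s_0$.*

**Remark 3** (What an estimation rate can guarantee). Suppose that the true regression errors have a bounded density, and let $\xi$ be their vector. Let $\hat\mu_i$ be the point of $Y_i+\ell\mathbb Z$ closest to $\mathbb E[Y_i\mid Z_i]$. This fit errs by at most $\ell/2$, so $\varepsilon\le\ell/2$. Theorem 1 and Proposition 2 then match for every $\ell\in[\rho/I,1]$.

## 4 Case studies with fitted regressions

We now bound $\varepsilon$. The regression model may be misspecified, and $H_0$ need not hold.

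**Assumption 3** (Linear predictor). *We have $\hat\mu_i=G(Z_i^\top\hat\beta)$, where $G$ is continuously differentiable with $G'>0$, $\mathbf Z\in\mathbb R^d$ and $\|\mathbf Z\|_\infty\le B$. In addition, one of the following holds:*

- *(i) $\mathbf Y\mid\mathbf Z$ has a density bounded by $B$;*
- *(ii) $\mathbf Y$ is integer-valued, the first coordinate of $\mathbf Z$ has a conditional density bounded by $B$ given the others, and $|\hat\beta_1|\ge1/B$.*

**Theorem 2.** *Let $n\ge C$. In each case below there is a $C$-diffuse $\xi$ for which the stated bound holds whenever the realized fit meets the stated conditions.*

*(a) **Any fit.** If $\mathbf Y-\bar\mu(\mathbf Z)$ has a density bounded by $B$ for some nonrandom $\bar\mu$, then $\varepsilon\le n^{-1}\sum|\hat\mu_i-\bar\mu(Z_i)|$.*

*(b) **Kernel ridge regression.** Let $\hat\mu=\Sigma(\Sigma+\nu\,\mathrm{Id})^{-1}Y$, where $\Sigma_{ij}=k(Z_i,Z_j)/n$ for a positive semidefinite kernel with $k(z,z)\le B$. Let $\nu$ be selected by any rule from at most $e^{Bn}$ candidates, each a function of $Z_1,\dots,Z_n$ that is at least $1/(Bn)$. If $\mathbf Y\mid\mathbf Z$ has a density bounded by $B$, then $\varepsilon=0$.*

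*(c) **Generalized linear and sparse fits.** Under Assumption 3, if $\|\hat\beta\|_1\le B$ and $\|\hat\beta\|_0\log(nd)\le Bn$, then $\varepsilon\le C/n$.*

*(d) **Fits with an $\ell_1$ guarantee.** Under Assumption 3, let $\|\hat\beta-\beta\|_1\le\Delta\le1/(4B)$, where $\beta$ and $\Delta$ are nonrandom and $\|\beta\|_1\le B$. If $\log(2d+1)\le n$, then $\varepsilon\le C\Delta\sqrt{\log(2d+1)/n}$.*

In the setting of Corollary 1 with $\rho_n=O_{\mathbb P}(1)$, these bounds have three consequences.

- In cases (b) and (c), the relative error is $O_{\mathbb P}(n^{-3/2})$ when $S=O_{\mathbb P}(\sqrt n)$. It is $O_{\mathbb P}(n^{-1})$ when $\hat s=O_{\mathbb P}(1)$.
- In case (a), consistency at any rate gives vanishing relative error, even under the fixed alternatives of Proposition 1.
- In case (d), the usual lasso rate $\Delta\asymp\|\beta\|_0\sqrt{\log d/n}$ gives $\varepsilon=O(\|\beta\|_0\log d/n)$.

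## 5 Application to data with excessive sparsity

Now let $\mathbf X\in\{0,1\}$ and $\mathbf Y\in\{0,1,2,\dots\}$, with nonrandom sparsity levels $v,m\in(0,1]$. In this section the effective sample size is
$$I=nvm.$$

**Assumption 4** (Sparse counts). *For all $i$, we have $v/B\le A''(\hat\theta_i)\le Bv$ and $m/B\le\hat\mu_i\le Bm$. Moreover,*
$$\#\{i:Y_i=0\}\ge\frac nB,\qquad\#\{i:Y_i=1\}\ge\frac{nm}B,\qquad\sum_iY_i^5e^{s_0Y_i}\le Bnm.$$

Up to a constant shift, $\tilde S$ is the integer $\sum Y_i\tilde X_i$ minus the perturbation $\sum\hat\mu_i\tilde X_i$. The perturbation has resampling variance
$$\omega^2=\sum_i\hat\mu_i^2A''(\hat\theta_i)\asymp nvm^2.$$
This can tend to zero while $I\to\infty$. Put $b(s)=\sum_iY_iA'(\theta_i(s))$, and define the real-valued correction and the corrected approximation
$$\Theta(s)=\sum_{k\in\mathbb Z\setminus\{0\}}\frac{e^{-2\pi^2k^2\omega^2-2\pi\mathrm ikb(s)}}{s+2\pi\mathrm ik},\qquad\hat p^*(s)=\hat p(s)+\frac{\phi(r)}\sigma\Theta(s).\tag{3}$$
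The corrected p-value is $\hat p^*(\hat s)$. It uses the same fits and saddlepoint as spaCRT.

**Theorem 3** (Accuracy of the corrected spaCRT). *Let $I\ge C$ and let $\xi$ be $B$-diffuse. On an event of probability at least $1-e^{-n}$, the following holds whenever Assumption 4 does. For every $|s|\le s_0$, we have $\hat p^*(s)>0$ and*
$$\left|\frac{p(s)}{\hat p^*(s)}-1\right|\le C\big(I^{-1/2}+|s|\big)\Big(\frac1I+\varepsilon'\Big),\qquad\varepsilon'=\frac{\|\hat\mu-m\xi\|_1}n.$$

**Remark 4** (Size of $\varepsilon'$). A uniform $\xi$ gives $\varepsilon'\le Cm$ with no continuity assumption at all. If $\hat\mu/m$ satisfies Assumption 3(ii), the bounds in Theorem 2(c) and (d) also hold for $\varepsilon'$ (Appendix D). This covers log-linear fits, after subtracting $\log m$ from the intercept. In case (c), the error is $O\{(I^{-1/2}+|s|)/I\}$ for all $v$ and $m$.

**Corollary 2** (Threshold for the uncorrected spaCRT). *In the setting of Theorem 3, let $m\le1/(2B)$ and $CI^{-1/2}\le s_1\le s_0$. Then*
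$$ce^{-2\pi^2\omega^2}-C\Big(\frac1I+\varepsilon'\Big)\le\frac{\operatorname{Err}(s_1)}{s_1}\le C\Big(e^{-2\pi^2\omega^2}+\frac1I+\varepsilon'\Big).$$

Take $s_1\asymp I^{-1/2}$, $\varepsilon'=O(1/I)$ and $I\to\infty$. The worst error of the uncorrected spaCRT is then:

- $o(I^{-1/2})$ if and only if $nvm^2\to\infty$;
- $O(I^{-1})$ if and only if $\omega^2\ge(\log I)/(4\pi^2)-O(1)$;
- $O(I^{-3/2})$ if and only if $\omega^2\ge(\log I)/(2\pi^2)-O(1)$.

## 6 Discussion

For common regression methods, spaCRT is as accurate as the Lugannani–Rice formula for smooth i.i.d. sums, despite discrete resampling and in-sample fitting. For very sparse counts, the same is true after the correction (3).

The results have several limitations. The constants are not explicit, and we report no numerical experiments. The bound of NHRK has universal constants and covers general summands, so ours does not replace it in all settings. The term $1/I$ in (1) has the classical order, but we do not prove a lower bound for it. Finally, we compare spaCRT with the dCRT. The higher-order calibration of the dCRT itself under an estimated treatment model is a separate question.

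## A An inversion formula for the error

Let $U=\sum W_i=\tilde S-K'(s)$. Under $\mathbb P_s$, let $\psi_i$ and $\psi=\prod\psi_i$ be the characteristic functions of $W_i$ and $U$.

**Lemma 1.** *Let Assumption 1 hold for some number $I\ge C$, and put $t_0=1/(4B^2)$. For $0<|s|\le s_0$ and $T\ge t_0$,*
$$|\psi(t)|\le e^{-\sigma^2t^2/3}\quad(|t|\le t_0),\tag{4}$$
$$\hat p(s)\asymp\frac{\phi(r)}{1+\lambda}\quad(s>0),\qquad\hat p(s)\ge\frac14\quad(s<0),\tag{5}$$
$$\frac{p(s)-\hat p(s)}{\phi(r)}=\frac1{\sqrt{2\pi}}\int_{t_0<|t|\le T}\frac{\psi(t)}{s+\mathrm it}\,dt+O\Big(\rho I^{-3/2}+\frac1T\int_{-T}^T|\psi|\Big).\tag{6}$$

*Proof.* Assume $s>0$ until Step 4.

**Step 1: Smoothing.** A change of measure gives
$$p(s)/\phi(r)=\sqrt{2\pi}\,\mathbb E_sh(U),\qquad h(x)=e^{-sx}1(x\ge0).$$
Let $Q(\ell)=\sup_x\mathbb P_s[x\le U\le x+\ell]$. Esseen's concentration inequality (Petrov, 1995, Chapter 1) states that $Q(1/T)\le CT^{-1}\int_{-T}^T|\psi|$, with $C$ absolute. Since $h$ has total variation 2, Fubini's theorem gives
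$$|\mathbb E_sh(U+y)-\mathbb E_sh(U)|\le2Q(|y|)\le2(1+T|y|)Q(1/T).$$

Let $\zeta$ be independent of $U$, with density proportional to $(\sin(x/4)/x)^4$. Then $\mathbb E|\zeta|<\infty$. Its characteristic function $\psi_\zeta$ vanishes outside $[-1,1]$ and satisfies $|1-\psi_\zeta(t)|\le C|t|$. By Fourier inversion,
$$\mathbb E_sh(U+\zeta/T)=\frac1{2\pi}\int_{-T}^T\frac{\psi(t)\psi_\zeta(t/T)}{s+\mathrm it}\,dt.$$
Combining these facts,
$$\frac{p(s)}{\phi(r)}=\frac1{\sqrt{2\pi}}\int_{-T}^T\frac{\psi(t)}{s+\mathrm it}\,dt+O\Big(\frac1T\int_{-T}^T|\psi|\Big).\tag{7}$$
The same holds with a strict inequality in the definition of $p(s)$, because $\mathbb P_s[U=0]\le Q(1/T)$.

**Step 2: Low frequencies.** Cauchy–Schwarz gives $L_3\le BI$. Symmetrization gives
$$|\psi_i(t)|^2\le1-t^2\mathbb E_sW_i^2+\tfrac43|t|^3\mathbb E_s|W_i|^3,$$
and (4) follows. Cumulants are bounded by constant multiples of absolute central moments. Hence $K^{(3)},K^{(4)}=O(I)$ and $K^{(5)}=O(\rho I)$ on $[-s_0,s_0]$. Put $\kappa_j=K^{(j)}(s)/\sigma^j$.

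Let $|u|\le I^{1/6}$. Since $\mathbb E_sW_i^2\le\sqrt{BI}$, we have $|\psi_i(u/\sigma)-1|\le CI^{-1/6}\le1/2$. In this range, therefore, $|(\log\psi_i)^{(j)}|\le C\mathbb E_s|W_i|^j$ for $j\le5$. Taylor expansions of three different orders show that $R=\log\psi(u/\sigma)+u^2/2$ satisfies
$$\begin{aligned}R&=O(I^{-1/2}|u|^3),\\ R&=\tfrac16\kappa_3(\mathrm iu)^3+O(I^{-1}u^4),\\ R&=\tfrac16\kappa_3(\mathrm iu)^3+\tfrac1{24}\kappa_4(\mathrm iu)^4+O(\rho I^{-3/2}|u|^5).\end{aligned}$$
Put $P(z)=1+\kappa_3z^3/6+\kappa_4z^4/24+\kappa_3^2z^6/72$. From $e^R=1+R+R^2/2+O(|R|^3)$ we obtain
$$\psi(u/\sigma)=e^{-u^2/2}P(\mathrm iu)+O(\rho I^{-3/2}|u|e^{-u^2/4}).\tag{8}$$
By (4), this also holds for $I^{1/6}<|u|\le\sigma t_0$, where the remainder dominates both other terms.

With $\mathrm{He}_j$ the Hermite polynomials, define
$$M_j(x)=\int_0^\infty e^{-xy-y^2/2}\,\mathrm{He}_j(y)\,dy.$$
The Fourier transform of $\phi\,\mathrm{He}_j$ is $(\mathrm iu)^je^{-u^2/2}$. Dividing (8) by $\lambda+\mathrm iu$ and integrating therefore gives
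$$\frac1{\sqrt{2\pi}}\int_{-t_0}^{t_0}\frac{\psi(t)}{s+\mathrm it}\,dt=\Big(M_0+\frac{\kappa_3}6M_3+\frac{\kappa_4}{24}M_4+\frac{\kappa_3^2}{72}M_6\Big)(\lambda)+O(\rho I^{-3/2}).\tag{9}$$

**Step 3: Comparison with Lugannani–Rice.** For $x>0$, we have $M_0(x)=\{1-\Phi(x)\}/\phi(x)\asymp(1+x)^{-1}$. Integration by parts gives $M_j(x)=\mathrm{He}_{j-1}(0)-xM_{j-1}(x)$. For odd $j\le7$, $M_j(x)=O((1+x)^{-2})$ because $\mathrm{He}_j(0)=0$.

Define $g$ by $g(x^2/2)=M_0(x)-1/x$, so that $\hat p(s)/\phi(r)=g(r^2/2)+1/\lambda$. Differentiation gives $g'(x^2/2)=g(x^2/2)+x^{-3}$. With the recurrence, this yields
$$g^{(j)}(x^2/2)=-M_{2j+1}(x)/x^{2j+1},\qquad0\le j\le3.\tag{10}$$

Since $r^2/2=\int_0^szK''(z)\,dz$, we have $r\asymp\lambda$. Put $D=(r^2-\lambda^2)/2$. Expanding $K(0)=0$ about $s$ to three different orders gives
$$\begin{aligned}D&=O(I^{-1/2}\lambda^3),\\ D&=-\tfrac16\kappa_3\lambda^3+O(I^{-1}\lambda^4),\\ D&=-\tfrac16\kappa_3\lambda^3+\tfrac1{24}\kappa_4\lambda^4+O(\rho I^{-3/2}\lambda^5).\end{aligned}$$
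In particular, $D^2=\kappa_3^2\lambda^6/36+O(I^{-3/2}\lambda^7)$. By (10) and Taylor's theorem at $\lambda^2/2$,
$$\frac{\hat p(s)}{\phi(r)}=M_0(\lambda)-\frac{DM_3(\lambda)}{\lambda^3}-\frac{D^2M_5(\lambda)}{2\lambda^5}+O\Big(\frac{|D|^3}{\lambda^7(1+\lambda)^2}\Big).$$
Substitute the expansions of $D$ and $D^2$, and use $M_4=-\lambda M_3$ and $M_6=-\lambda M_5$. Every remainder is $O\{\rho I^{-3/2}\lambda^2/(1+\lambda)^2\}$. Thus $\hat p(s)/\phi(r)$ equals the right side of (9), and (7) gives (6).

The mean value theorem and (10) also give
$$\hat p(s)/\phi(r)=M_0(\lambda)+O\{I^{-1/2}(1+\lambda)^{-2}\}.$$
This proves (5) for $s>0$. It also gives $\hat p(s)\le3/4$, since $\phi(r)M_0(\lambda)\le1/2$.

**Step 4: Negative $s$.** Apply Steps 1–3 to $(-a,-s)$, with a strict inequality. This replaces $p$, $\hat p$ and $\psi(t)$ by $1-p$, $1-\hat p$ and $\psi(-t)$. The remaining claims follow. ∎

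By (5), for either sign of $s$,
$$\phi(r)/\hat p(s)\le C(1+|\lambda|)\le C\sqrt I\,(I^{-1/2}+|s|).\tag{11}$$
Below we take $s\ne0$. The case $s=0$ follows by letting $s\uparrow0$, since $p$ is left-continuous and $\hat p,\hat p^*$ are continuous.

## B Diffuse vectors avoid lattices

**Lemma 2.** *Given $B$, $\gamma\in(0,1)$ and $t_*>0$, there are $\eta\in(0,1)$ and $n_0$ with the following property. Let $n\ge n_0$ and let $\xi$ be $B$-diffuse. With probability at least $1-e^{-n}$,*
$$\#\{i:\operatorname{dist}(tx_i,2\pi\mathbb Z)\le\eta\}\le\gamma n$$
*simultaneously for all $x\in\mathbb R^n$ and $t$ such that $\|x\|_1\le Bn$ and $t_*\le|t|\le\eta n/(1+\|x-\xi\|_1)$.*

*Proof.* For $\delta\in(0,1)$ and $t\ge t_*$, let $E_t=\{z:\operatorname{dist}(tz,2\pi\mathbb Z)\le\delta\}$. Summing over its intervals,
$$\int_{E_t}e^{-|z|}dz\le\frac{2\delta}te^{1/t_*}\sum_{j\in\mathbb Z}e^{-2\pi|j|/t}\le C_*\delta,$$
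where $C_*$ depends only on $t_*$.

Let $V_t$ be the set of $z\in\mathbb R^n$ with $\|z\|_1\le(B+1)n$ and at least $\gamma n/2$ coordinates in $E_t$. There are at most $2^n$ choices of these coordinates. If $C_*\delta\le1$, it follows that
$$\mathbb P[\xi\in V_t]\le e^{(2B+1)n}\int_{V_t}e^{-\|z\|_1}dz\le\{4e^{2B+1}(C_*\delta)^{\gamma/2}\}^n.$$
Fix $\delta$ so that this is at most $e^{-2n}$, and put $\eta=\min\{t_*,\gamma\delta/(4B+4)\}$. For large $n$, with probability at least $1-e^{-n}$, we have $\xi\notin V_{t'}$ at every grid point $t'=t_*+j\eta\le n$, $j\ge0$.

On this event, take $x$ and $t$ as in the statement. By symmetry we may assume $t>0$. Choose a grid point $t'$ with $0\le t-t'\le\eta$. Then $\|\xi\|_1\le(B+1)n$, so fewer than $\gamma n/2$ coordinates of $\xi$ lie in $E_{t'}$. Also $\|tx-t'\xi\|_1\le(B+1)\eta n$, so at most $\gamma n/2$ indices have $|tx_i-t'\xi_i|>\delta/2$. Every other index has $\operatorname{dist}(tx_i,2\pi\mathbb Z)>\delta/2\ge\eta$. ∎

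## C Proofs of the results in Section 3

### C.1 Proof of Theorem 1

Choose $d_0,d_1>0$ with $d_0\le|x_1-x_0|\le d_1$ on $F_0\times F_1$. Work on the event of Lemma 2 with $t_*=t_0d_0$ and $\gamma=1/(2B)$. Put
$$T=\max\Big\{t_0,\frac{\eta}{d_1(\varepsilon+1/I)}\Big\}.$$
Let $\mathcal I$ be the index set in Assumption 2. Symmetrization gives
$$\sum_i(1-|\psi_i(t)|^2)\ge\frac vB\iint_{F_0\times F_1}\sum_{i\in\mathcal I}\{1-\cos(t(x_1-x_0)a_i)\}\,H(dx_0)H(dx_1).$$

Suppose that $t_0<|t|\le T$. Since $I\le n$, Lemma 2 applies with $x=a$ at each frequency $t(x_1-x_0)$. The inner sum is therefore at least $n(1-\cos\eta)/(2B)$, and so $|\psi(t)|\le e^{-cI}$.

As $T\le CI$, the integral term in (6) is $O(e^{-cI}\log I)$. By (4),
$$\frac1T\int_{-T}^T|\psi|\le\frac{C}{T\sqrt I}+2e^{-cI}\le CI^{-1/2}(\varepsilon+1/I).$$
Now (6) and (11) give (1), and (5) gives positivity. ∎

### C.2 Proof of Corollary 1

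Fix $s_0$ so that $|\hat s|\le s_0$ with probability close to one. Restrict to an event, also of probability close to one, on which the quantities assumed to be $O_{\mathbb P}(1)$ or $\Omega_{\mathbb P}(1)$ are bounded by constants accordingly. We verify Assumptions 1 and 2 with $v=1$ and $B$ sufficiently large.

Under (CSE), all $a_i$ and $\theta_i(s)$ lie in a fixed compact set. There the moments are bounded, while $A''$ and the densities on $F_0\cup F_1$ are bounded below. Both assumptions follow.

Under (CCS), $L_j\le C\sum|a_i|^j$, which gives the upper bounds. For $M>1$, let
$$\mathcal I=\{i:M^{-1}\le|a_i|\le M,\ A''(\hat\theta_i)\ge M^{-1}\}.$$
By the fourth-moment bound, indices outside $\mathcal I$ contribute at most $Cn/M$ to $\sum a_i^2A''(\hat\theta_i)$. For a large fixed $M$, this forces $|\mathcal I|\ge cn$. Since $H$ has bounded support, $f(\cdot\mid\theta)$ concentrates at an endpoint as $\theta\to\pm\infty$, so $A''(\theta)\to0$. Hence the $\theta_i(s)$ with $i\in\mathcal I$ lie in a fixed compact set. This gives the lower bounds.

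In both cases $\rho\le C\rho_n$, so Theorem 1 gives the claimed rate. The bound on $\rho_n$ follows from $\sum|a_i|^5\le(\sum a_i^4)^{5/4}$.

The verification above works for any fixed $s_0$. It gives $K''\ge n/B$ on $[-s_0,s_0]$, and $K'(0)=0$. Hence $|S|\le s_0n/B$ implies that $\hat s$ exists, is unique, and satisfies $|\hat s|\le B|S|/n$. ∎

### C.3 Proof of Proposition 1

Write
$$K'(s)-S=\sum_ia_i\{A'(\theta_i(s))-A'(\vartheta_i)\}+\sum_ia_i\{A'(\vartheta_i)-X_i\}.$$
The second sum is $O_{\mathbb P}(\sqrt{nv})$, by Chebyshev's inequality conditionally on $(Y,Z)$.

Restrict to an event of probability close to one on which both maxima in the hypothesis are at most $B$ and $\sum|a_i|\ge n/B$. Note that $A''\asymp v$ within any fixed distance of $\log v$. Let $s>0$. If $s|a_i|\ge2B+1$, the $i$th term of the first sum is at least $cv|a_i|$. Otherwise, both that term and $v|a_i|$ are $O(v/s)$. The first sum is thus at least $nv(c-C/s)$.

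Likewise, at $-s$ it is at most $-nv(c-C/s)$. For a large fixed $s$, these bounds dominate the second sum with probability tending to one, and $K'-S$ then has a zero in $[-s,s]$. ∎

### C.4 Proof of Proposition 2

Under $\mathbb P_{s_1/2}$, Chebyshev's inequality places mass at least $3/4$ within $C\sqrt I$ of $K'(s_1/2)$. That interval contains at most $C\sqrt I/\ell$ possible values of $\tilde S$. One of them, $x$, therefore has mass at least $c\ell/\sqrt I$.

By Assumption 1 and the lower bound on $s_1$, we have $x=K'(s)$ for some $s\in[s_1/4,3s_1/4]$. At this $s$, $r^2/2=\max_z\{zx-K(z)\}$. Using (5),
$$\mathbb P_0[\tilde S=x]=e^{K(s_1/2)-xs_1/2}\,\mathbb P_{s_1/2}[\tilde S=x]\ge\frac{c\ell\phi(r)}{\sqrt I}\ge c\ell s_1\hat p(s).$$
So $p$ jumps by at least this amount at $s$, while $\hat p$ is continuous. The claim follows. ∎

## D Proof of Theorem 2

**(a)** Take $\xi_i=Y_i-\bar\mu(Z_i)$. The joint density is at most $B^n$.

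**(b)** For each candidate $\nu$, the residual vector is $(\mathrm{Id}+\Sigma/\nu)^{-1}Y$. Given the covariates, its density is at most
$$B^n\det(\mathrm{Id}+\Sigma/\nu)\le B^ne^{\operatorname{tr}\Sigma/\nu}\le B^ne^{B^2n}.$$
The same bound holds unconditionally. By Remark 1, we may take $\xi=a$.

**(c) and (d)** Call a nonrandom $\beta'$ *admissible* if $\|\beta'\|_1\le B+1$ and, in case (ii), $|\beta_1'|\ge1/(2B)$. For such $\beta'$, we claim that $\mathbf Y-G(\mathbf Z^\top\beta')$ has a density bounded by $C$.

This is immediate in case (i). In case (ii), conditioning on the other covariates shows that $V=G(\mathbf Z^\top\beta')$ has a bounded density supported in $[-C,C]$. For a Borel set $E$ of Lebesgue measure $|E|$, it follows that
$$\mathbb P[\mathbf Y-V\in E]\le\sum_{y\in\mathbb Z}\mathbb P[V\in y-E]\le C|E|.$$

Now take a nonrandom list of at most $e^{Cn}$ admissible vectors. Let $\xi$ be the closest vector to $a$ among $(Y_i-G(Z_i^\top\beta'))_{i\le n}$, with $\beta'$ in the list. It is $C$-diffuse by Remark 1. Since $G$ is locally Lipschitz,
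$$\varepsilon\le C\min_{\beta'}\frac1n\sum_i|Z_i^\top(\hat\beta-\beta')|.$$

For (c), list the admissible vectors in $n^{-2}\mathbb Z^d$ with at most $k=\lfloor Bn/\log(nd)\rfloor$ nonzero entries. There are at most $(Cdn^2)^k\le e^{Cn}$ of them. Rounding $\hat\beta$ toward zero produces a member of the list within $\ell_1$ distance $k/n^2\le C/n$.

For (d), we use Maurey's argument (Pisier, 1981). Put $k=\lceil n/\log(2d+1)\rceil$. List the admissible vectors $\beta+k^{-1}\sum_{l\le k}w_l$ with $w_l\in\{0,\pm\Delta e_1,\dots,\pm\Delta e_d\}$. There are at most $e^{2n}$ of them. Given the data, draw the $w_l$ independently from this set with mean $\hat\beta-\beta$. Every resulting $\beta'$ is admissible, since $\|\beta'-\beta\|_1\le\Delta$ and $\|\beta'-\hat\beta\|_1\le2\Delta$. The expectation of $n^{-1}\sum_i\{Z_i^\top(\hat\beta-\beta')\}^2$ is at most $B^2\Delta^2/k$. Some member of the list achieves this bound, and Cauchy–Schwarz finishes the proof.

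For Remark 4, use the same lists with the vectors $(G(Z_i^\top\beta'))_{i\le n}$, which were shown above to have coordinates of bounded density. ∎

## E Proofs of the results in Section 5

### E.1 Proof of Theorem 3

Put $J=Im\asymp\omega^2$ and $v_i=A''(\theta_i(s))$. By (2), $v_i\le Cve^{s_0Y_i}$, and $v_i\ge cv$ when $Y_i\le1$. Assumption 4 then gives
$$\sum_iv_i\hat\mu_i^2\le CJ,\qquad\sum_iv_i|a_i|^j\le CI\quad(1\le j\le5).\tag{12}$$
Also $\sigma^2\ge cI$: use the indices with $Y_i=1$ if $m\le1/(2B)$, and those with $Y_i=0$ otherwise. So Assumption 1 holds with a larger constant, and Lemma 1 applies with the corresponding $t_0$ and with $\rho=O(1)$.

**Step 1: Bounds on the correction.** On $[0,1)$, the function $x\mapsto e^{-sx}/(1-e^{-s})$ has oscillation 1 and Fourier coefficients $1/(s+2\pi\mathrm ik)$. With $N$ standard normal and $\langle\cdot\rangle$ the fractional part, it follows that
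$$\Theta(s)=\mathbb E\,\frac{e^{-s\langle\omega N-b(s)\rangle}}{1-e^{-s}}-\frac1s.$$
Hence $|\Theta|\le1$, and $\Theta\ge1/(e^s-1)-1/s$ for $s>0$. For $s>0$, (10) gives
$$\frac{\hat p^*(s)}{\phi(r)}\ge\frac{s}{(e^s-1)\lambda}-\frac C{\lambda^3}.$$
This is at least $c/\lambda$ once $\lambda$ exceeds a constant. For smaller $\lambda>0$, and for $s<0$, use (5) and $\Theta/\sigma=O(I^{-1/2})$. Thus $\hat p^*>0$, and (11) holds with $\hat p^*$ in place of $\hat p$. It remains to prove
$$|p(s)-\hat p^*(s)|\le C\phi(r)I^{-1/2}(1/I+\varepsilon').\tag{13}$$

**Step 2: High frequencies.** If $m>1/(10B)$, put $t_1=t_0$. Otherwise, let $t_1=(2k_0+1)\pi$ be the largest odd multiple of $\pi$ not exceeding $1/(Bm)$; then $k_0\ge1$. In both cases $t_1\asymp1/m$.

Apply Lemma 2 with $x=\hat\mu/m$, $\gamma=1/(2B)$ and $t_*$ a constant lower bound for $mt_1$. Put
$$T=\max\{t_1,\eta/(\varepsilon'+m/I)\}.$$
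Let $\chi_i$ be the characteristic function of $\tilde X_i-\mathbb E_s\tilde X_i$. Then
$$|\chi_i(x)|\le e^{-v_i(1-\cos x)},\qquad|\chi_i'(x)|\le v_i|x|.\tag{14}$$

For $t_1<|t|\le T$, use Lemma 2 at frequency $mt$. It supplies at least $n/(2B)$ indices with $Y_i=0$ and $1-\cos(ta_i)\ge c$. Hence $|\psi(t)|\le e^{-cnv}\le e^{-cI}$. Since $T/t_1\le CI$, these frequencies contribute $O(I^{-3/2})$ to (6).

If $m>1/(10B)$, then $J\asymp I$ and $\Theta=O(e^{-cI})$, so (4) and (6) give (13). From now on assume $m\le1/(10B)$.

**Step 3: Decay around multiples of $2\pi$.** For $|\tau|\le\pi$ and real $|y|\le2\pi k_0$, define
$$\chi(\tau,y)=\prod_i\chi_i(\tau a_i-y\hat\mu_i),\qquad q=I\tau^2+Jy^2.$$
Since each $Y_i\tilde X_i$ is an integer,
$$\psi(y+\tau)=e^{-\mathrm iyb(s)}\chi(\tau,y)\qquad(y\in2\pi\mathbb Z).\tag{15}$$

With $t=y+\tau$, the argument of $\chi_i$ equals $\tau Y_i-t\hat\mu_i$, and $|t\hat\mu_i|\le1$. Consider $\sum v_i\{1-\cos(\tau Y_i-t\hat\mu_i)\}$, and use $1-\cos x\ge cx^2$ for $|x|\le\pi+1$. The indices with $Y_i=0$ show that this sum is at least $cJt^2$. Those with $Y_i=1$ show that it is at least $cI\tau^2-CJt^2$. A convex combination of the two bounds, together with $J\le I$, shows that it is at least $cq$. By (14),
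$$|\chi(\tau,y)|\le e^{-cq}.\tag{16}$$
Omitting one factor of the product changes this bound by a factor of at most $e^{1/2}$.

**Step 4: Expansion around multiples of $2\pi$.** Put $\Gamma=\sum v_ia_i\hat\mu_i$, which is $O(J)$ by (12). We claim that, for $2\pi\le|y|\le2\pi k_0$,
$$\chi(\tau,y)=\psi(\tau)e^{-\omega^2y^2/2}(1+\Gamma\tau y)+O(I^{-1}Jy^2e^{-cq}).\tag{17}$$

First let $q\le I^{1/3}$. Then $|\tau|$ and $m|y|$ are at most $I^{-1/3}$. By (12), $v_ia_i^2\le C\sqrt I$. Hence $|\chi_i(x)-1|\le v_ix^2/2\le1/2$ for $|x|\le|\tau a_i|+|y|\hat\mu_i$. In this range, $(\log\chi_i)'(x)=-v_ix+O(v_ix^2)$. Integrating from $\tau a_i$ to $\tau a_i-y\hat\mu_i$ and summing,
$$\log\frac{\chi(\tau,y)}{\psi(\tau)}=\Gamma\tau y-\frac{y^2}2\sum_iv_i\hat\mu_i^2+O(m|y|q).$$
By (2) and (12), the derivative of $\sum v_i\hat\mu_i^2$ in $s$ is $O(mJ)$. We may therefore replace this sum by its value $\omega^2$ at $s=0$, within the same remainder. Both $\Gamma\tau y$ and $m|y|q$ are bounded, and $(\Gamma\tau y)^2\le Cmq^2$. Exponentiating and using (16) at $y=0$ gives an error $O\{m|y|(q+q^2)e^{-cq}\}$. Since $m=J/I$, this proves (17) after decreasing $c$.

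Now let $q>I^{1/3}$. Since $e^{-cq/2}\le C/I$, it suffices to obtain an error $O(Jy^2e^{-cq})$. If $Jy^2>1$, then (16) bounds each of the two main terms in (17) in this way. If $Jy^2\le1$, differentiate the product in $y$ and use (12), (14) and (16) to get
$$|\chi(\tau,y)-\psi(\tau)|\le C|y|\sum_iv_i\hat\mu_i(|\tau a_i|+|y|\hat\mu_i)\,e^{-cI\tau^2}\le CJy^2e^{-cq}.$$
Also $e^{-\omega^2y^2/2}(1+\Gamma\tau y)=1+O(Jy^2)$. This completes the proof of (17).

**Step 5: Summation.** By (8) and (16), there is $\delta=O(1/I)$ such that
$$\int_{-\pi}^\pi\psi=\frac{\sqrt{2\pi}(1+\delta)}\sigma,\qquad\Big|\int_{-\pi}^\pi\tau\psi(\tau)\,d\tau\Big|+\int_{-\pi}^\pi\tau^2|\psi(\tau)|\,d\tau=O(I^{-3/2}).$$
Here we used that odd terms integrate to zero. Let $y=2\pi k$ with $1\le|k|\le k_0$, and put $z=s+\mathrm iy$. Then
$$\frac{1+\Gamma\tau y}{z+\mathrm i\tau}=\frac1z+\tau\Big(\frac{\Gamma y}z-\frac{\mathrm i}{z^2}\Big)+O\{\tau^2(J+y^{-2})\}.$$
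Together with (15) and (17), this gives
$$\frac1{\sqrt{2\pi}}\int_{y-\pi}^{y+\pi}\frac{\psi(t)}{s+\mathrm it}\,dt=\frac{1+\delta}\sigma\,\frac{e^{-\omega^2y^2/2-\mathrm iyb(s)}}{s+\mathrm iy}+O\{I^{-3/2}(k^{-2}+J|k|e^{-cJk^2})\}.$$

The remainders sum to $O(I^{-3/2})$, because $\sum_{k\ge1}Jke^{-cJk^2}\le C$ for all $J>0$. The terms of (3) with $|k|>k_0$ sum in modulus to at most $C/(Jk_0^2)\le C/I$. The range $t_0<|t|\le\pi$ contributes $O(e^{-cI})$. Since $\delta$ does not depend on $k$ and $|\Theta|\le1$, the integral term in (6) equals
$$\Theta(s)/\sigma+O(I^{-3/2}).$$

Finally, (16) and Step 2 give
$$\frac1T\int_{-T}^T|\psi|\le\frac{C(1+J^{-1/2})}{T\sqrt I}+2e^{-cI}.$$
If $J\ge1$, use $1/T\le C(\varepsilon'+1/I)$. If $J<1$, use $1/T\le Cm$ and $mJ^{-1/2}=\sqrt J/I\le1/I$. In both cases (6) yields (13). ∎

### E.2 Proof of Corollary 2

By (11) and (13),
$$\frac{p(s)}{\hat p(s)}-1=\frac{\phi(r)}{\sigma\hat p(s)}\Theta(s)+O\{(I^{-1/2}+|s|)(1/I+\varepsilon')\}.$$
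We have $|\Theta|\le Ce^{-2\pi^2\omega^2}$, by $|\Theta|\le1$ when $\omega\le1$ and by the series (3) otherwise. This proves the upper bound.

For the lower bound, write $\Theta(s)=F(s,b(s))$, where $F$ has period 1 in its second argument. The series gives $|\partial F/\partial s|\le C$. The function $F(s_1,\cdot)$ has a Fourier coefficient of modulus at least $ce^{-2\pi^2\omega^2}$. Hence $|F(s_1,b_*)|$ is at least this large for some $b_*$.

Since $a_i\ge1/2$ whenever $Y_i\ge1$, we have $b'(s)=\sum Y_ia_iv_i\ge cI$. So $b(s)\equiv b_*\pmod1$ for some $s\in[s_1-C/I,s_1]$. At this point $|\Theta(s)|\ge ce^{-2\pi^2\omega^2}-C/I$, and (5) gives $\phi(r)/\{\sigma\hat p(s)\}\asymp s_1$. The lower bound follows. ∎
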